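# Sharp bounds for avoiding critical points by the choice of decomposition in piecewise affine DC programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The critical points of a difference of convex (DC) function depend on its decomposition. Call a point avoidable if it is noncritical for some decomposition, with arbitrary finite convex components. We show that for every piecewise affine function on $\mathbb R^n$ there are $\max\{1,n-2\}$ decompositions with no common avoidable critical point, and that this number is best possible. We also classify the problem of deciding whether a rational piecewise affine function has one decomposition whose critical points are all Clarke stationary. For fixed $n$, it is solvable in polynomial time if $n\le3$, NP-complete if $n\in\{4,5\}$, and undecidable if $n\ge6$. The proofs rest on an exact formula for the least width of the subdifferential of a DC component.

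**Key words.** DC functions, DC decomposition, criticality, Clarke stationarity, piecewise affine functions, computational complexity

**AMS subject classifications.** 90C26, 49J52, 90C60

## 1. Introduction

Many nonconvex objectives can be written as $f=f_1-f_2$ with $f_1$ and $f_2$ convex. Local methods that use this structure commonly stop at a critical point, where the subdifferentials of the two components meet. Such a point need not be Clarke stationary, and it may cease to be critical when the components are changed.

Joki, Bagirov, Karmitsa, Mäkelä, and Taheri [9] handle this difficulty with an escape procedure, which either finds descent or certifies approximate Clarke stationarity. They motivate it by remarking that no efficient way of selecting a suitable decomposition is available, and they describe the selection as an open question [9, section 3]. If a good decomposition, or a short list of them, could always be chosen in advance, criticality tests could take the place of the escape procedure.

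Several related questions have been studied. Tian and So [16] characterize when a given polyhedral decomposition satisfies $\partial f(x)=\partial f_1(x)-\partial f_2(x)$. They also prove that testing Clarke stationarity is NP-hard when the dimension is part of the input. Minimal decompositions at a single point are the subject of the theory of minimal pairs of convex sets [14]. Tran and Wang [17] and Brandenburg, Grillo, and Hertrich [3] seek decompositions with few pieces, and Ahmadi and Hall [1] prove hardness results for decompositions of polynomials. These works do not determine which critical points can be removed simultaneously.

In this paper, we answer that question for piecewise affine functions and obtain two sharp results.

First, $\max\{1,n-2\}$ decompositions remove every critical point that any decomposition removes (Theorem 4.2). For $n\ge4$ we construct a coercive function for which $n-2$ decompositions have only the global minimizer as a common critical point, whereas any $n-3$ share a critical point that is not Clarke stationary (Theorem 6.1).

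Second, deciding whether one decomposition suffices, for rational data and fixed $n$, has the following complexity (Theorems 4.3, 6.2, and 6.3).

| Dimension | Complexity |
|---|---|
| $n\le3$ | polynomial time |
| $n=4,5$ | NP-complete |
| $n\ge6$ | undecidable |

Components may be arbitrary finite convex functions throughout. In particular, those constructed in the upper bounds need not be polyhedral.

The link to topology is that critical points can be removed from an open polyhedral set exactly when a certain set-valued map has a continuous selection there. Counting the open sets needed to carry selections is the idea behind Schwarz's genus [15]. Undecidability of extension problems is known in topology (see [4]), and our reduction uses Mihailova's subgroup [12].

Section 2 fixes the notation, and section 3 gives the width formula. The upper bounds are proved in section 4. Section 5 presents the construction from which section 6 derives the lower bounds. Section 7 concludes.

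## 2. Preliminaries

A *decomposition* of $f:\mathbb R^n\to\mathbb R$ is a pair $(f+h,h)$ of finite convex functions. A point $x$ is *critical* for it if $\partial(f+h)(x)\cap\partial h(x)\ne\emptyset$. A point is *avoidable* if it is noncritical for some decomposition. Clarke stationary points are never avoidable, since $\partial f(x)\subseteq\partial(f+h)(x)-\partial h(x)$ [5].

We write $[a]_+=\max\{a,0\}$. Norms and distances are Euclidean unless marked by $\infty$. Put
$$\Phi_h(x;d)=(f+h)'(x;d)+h'(x;-d)=f'(x;d)+h'(x;d)+h'(x;-d).$$
By separation, $x$ is noncritical if and only if $\Phi_h(x;d)<0$ for some $d$. The sum of the last two terms is the width of $\partial h(x)$ in the direction $d$.

From now on $f$ is *piecewise affine* (PA), that is, continuous with finitely many affine pieces. Such a function is a difference of polyhedral convex functions. Define
$$\omega(x;d)=\inf\{k(d)+k(-d)\mid k\text{ sublinear},\ f'(x;\cdot)+k\text{ convex}\},\tag{1}$$
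$$W(x)=\{d\mid f'(x;d)+\omega(x;d)<0\}.$$
Then $\omega\ge0$, and $W(x)$ is an open cone.

On a line with direction $d$, the slope of a sublinear $k$ increases by at most $k(d)+k(-d)$. Hence
$$\text{the downward slope jumps of }\theta\mapsto f'(x;z+\theta d)\text{ sum to at most }\omega(x;d)\tag{2}$$
for every $z$. This sum is twice the concave deviation used by Kong and Lewis [10].

**Lemma 2.1.** *The noncritical points of any decomposition form an open set, on which there is a continuous map $v$ with $v(x)\in W(x)$.*

*Proof.* The function $\Phi_h$ is upper semicontinuous in $x$, so each noncritical point has a neighborhood on which one direction makes $\Phi_h$ negative. Since $\Phi_h$ is convex in $d$, a partition of unity combines these directions into a continuous $v$ with $\Phi_h(x;v(x))<0$. Now take $k=h'(x;\cdot)$ in (1). □

We call a continuous map with $v(x)\in W(x)$ a *selection*.

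Fix a finite hyperplane arrangement on whose relatively open cells $f$ is affine. We may enlarge it freely, because $\omega$ and $W$ do not depend on it. For a cell $\sigma$, let $\Lambda_\sigma$ be the parallel linear subspace. The *star* $\operatorname{St}\sigma$ is the union of the cells whose closures contain $\sigma$. It is the open polyhedron cut out by the hyperplanes not containing $\sigma$.

The objects $f'(a;\cdot)$, $\omega(a;\cdot)$, and $W(a)$ are the same for all $a\in\sigma$. We denote them by $f_\sigma$, $\omega_\sigma$, and $W_\sigma$. We have
$$f(x)=f(a)+f_\sigma(x-a)\quad(x\in\operatorname{St}\sigma),\qquad f_\sigma(z+\lambda)=f_\sigma(z)+f_\sigma(\lambda)\quad(\lambda\in\Lambda_\sigma).$$

Suppose that $k$ is feasible in (1) at $a\in\sigma$, and let $h=k(\cdot-a)$. Then $f+h$ is convex on $\operatorname{St}\sigma$. A sublinear function dominates its directional derivatives, so
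$$\Phi_h(x;d)\le f_\sigma(d)+k(d)+k(-d)\qquad(x\in\operatorname{St}\sigma).\tag{3}$$
Consequently,
$$W_\sigma\subseteq W_\tau\quad\text{for every cell }\tau\subseteq\operatorname{St}\sigma.\tag{4}$$

## 3. The least width of a DC component

We use the standard fact that a PA function is convex if it is convex across every $(n-1)$-dimensional cell [3, Proposition 3.6].

**Lemma 3.1.** *Let $g$ be PA, positively homogeneous, and convex on all lines with direction $d$. Suppose that $g(z+\lambda)=g(z)+g(\lambda)$ for all $\lambda$ in a subspace $\Lambda$. Then $g+k$ is convex for some polyhedral sublinear $k$ invariant under translation by $\Lambda+\mathbb Rd$.*

*Proof.* The linear pieces of $g$ tie on finitely many hyperplanes $a_i^Tz=0$, all containing $\Lambda$. By assumption, $g$ is convex across those with $a_i^Td\ne0$. Take $k(z)=C\sum|a_i^Tz|$, summed over the others, with $C$ large. □

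For $z\in\mathbb R^n$, let $\sigma(z)$ be the cell containing $a+\varepsilon z$ for $a\in\sigma$ and small $\varepsilon>0$. Then $f_{\sigma(z)}=f_\sigma'(z;\cdot)$ and $\Lambda_{\sigma(z)}\supseteq\Lambda_\sigma+\mathbb Rz$. Put
$$J_\sigma(z,d)=\sum_{\theta\in\mathbb R}\omega_{\sigma(z+\theta d)}(d).$$
Part (i) below shows that this sum is finite. Only crossings of hyperplanes not parallel to $d$ contribute, where the hyperplanes through $\sigma$ are translated to the origin.

**Theorem 3.2.** *Let $\sigma$ be a cell and $d\in\mathbb R^n$.*

(i) *The infimum $\omega_\sigma(d)$ is attained by a polyhedral $k$ invariant under $\Lambda_\sigma$. Thus $\omega_\sigma$ is invariant under $\Lambda_\sigma$ and vanishes on it.*

(ii) *If $\operatorname{codim}\sigma\le1$, then $\omega_\sigma(d)=[-f_\sigma(d)-f_\sigma(-d)]_+$.*

(iii) *If $\operatorname{codim}\sigma\ge2$ and $d\notin\Lambda_\sigma$, then*
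$$\omega_\sigma(d)=\max\{J_\sigma(z,d)\mid z\notin\Lambda_\sigma+\mathbb Rd\}.\tag{5}$$

*Proof.* We use induction on the codimension. If it is at most one, then $f_\sigma$ is a linear function plus $c|a^Tz|$, and $k=[-c]_+|a^Tz|$ is optimal. If $d\in\Lambda_\sigma$, Lemma 3.1 gives a feasible $k$ of width zero.

In the remaining case, put $V=\Lambda_\sigma+\mathbb Rd$ and let $B$ be the right side of (5). The maximum exists because only finitely many sequences of cells occur.

If $k$ is feasible for $\sigma$, then $k'(y;\cdot)$ is feasible for $\sigma(y)$. Hence $\omega_{\sigma(y)}(d)$ is at most the slope jump of $k$ at $y$ in the direction $d$. Summing along a line gives $\omega_\sigma(d)\ge B$.

For the converse, fix $z\notin V$. Let $z_1,\dots,z_q$ be the points where $z+\mathbb Rd$ crosses hyperplanes not parallel to $d$. The cells $\sigma(z_i)$ have smaller codimension, so they have minimizers $k_i$ as in (i). Since $k_i(y)=k_i(y-z_i)$, the function $f_\sigma+k_i$ is convex near $z_i$.

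Choose $a\perp\Lambda_\sigma$ with $a^Td=1$. Because $J_\sigma(z,d)\le B$, there are $c\ge0$ and $c'$ such that
$$k^z(y)=\sum_ik_i(y)+c|a^Ty|+c'a^Ty$$
satisfies $k^z(d)=k^z(-d)=B/2$. On nearby parallel lines, all kinks of $f_\sigma$ are close to the points $z_i$. Thus $f_\sigma+k^z$ is convex on these lines. By homogeneity and invariance, it is convex on all lines with direction $d$ in an open $V$-invariant cone $O_z\ni z$.

Choose a $V$-invariant polyhedral convex cone $Q_z$ with $z$ in its interior and $Q_z\setminus V\subseteq O_z$. By compactness of the unit sphere of $V^\perp$, finitely many $Q_z$ cover $\mathbb R^n$. Taking the maximum over this family, set
$$k(y)=\max_z\{k^z(y)-C\operatorname{dist}_\infty(y,Q_z)\}.$$

The functions $k^z$ agree on $V$, so they differ by at most $C_1\operatorname{dist}_\infty(y,V)$. Compactness also gives $c_1>0$ such that $\operatorname{dist}_\infty(y,Q_z)\ge c_1\operatorname{dist}_\infty(y,V)$ for $y\notin O_z$. If $C>C_1/c_1$ and $y\notin V$, only indices with $y\in O_z$ can therefore attain the maximum.

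The distances are constant on lines with direction $d$. Hence $k$ and $f_\sigma+k$ are convex on all such lines outside $V$, and by continuity on those in $V$. Moreover, $k(\pm d)=B/2$. Apply Lemma 3.1 to both functions and add both corrections to $k$. The result is polyhedral, feasible, and $\Lambda_\sigma$-invariant, and it has width $B$. □

The next proof uses the balancing construction familiar from planar minimal decompositions [14, 17].

**Lemma 3.3.** *Let $\Pi\subseteq\Lambda_\sigma^\perp$ be a two-dimensional subspace. Put $\omega_\Pi(0)=0$ and $\omega_\Pi(d)=\max_{z\in\Pi\setminus\mathbb Rd}J_\sigma(z,d)$ for $d\in\Pi\setminus\{0\}$. Then $f_\sigma+\omega_\Pi$ is convex on $\Pi$.*

*Proof.* For a unit vector $z\in\Pi$, the function $\omega_{\sigma(z)}$ is even, positively homogeneous, and invariant under $\mathbb Rz$. On $\Pi$ it therefore equals $c(z)|\det(z,d)|$ with $c(z)\ge0$. Only finitely many $c(z)$ are nonzero. Let $r_1,\dots,r_q$ be the corresponding vectors $c(z)z$. Then
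$$\omega_\Pi(d)=\max_\pm\sum_{i=1}^q[\pm\det(r_i,d)]_+.$$

Put $r_0=-\sum_{i\ge1}r_i$. There is a possibly degenerate polygon with outer normals $r_i$ and edge lengths $\|r_i\|$, $i\ge0$. Its support function $k$ has a slope jump $|\det(r_i,d)|$ contributed by each ray $\mathbb R_+r_i$. Thus, for either sign,
$$k(d)+k(-d)=\sum_{i=0}^q[\pm\det(r_i,d)]_+.$$
The vector $r_0$ contributes for at most one sign, so this value is $\omega_\Pi(d)$.

The downward jump of $f_\sigma$ at $z$ is at most $\omega_{\sigma(z)}(d)$, so $f_\sigma+k$ is convex on $\Pi$. Hence $f_\sigma(d)+\omega_\Pi(d)=(f_\sigma+k)(d)+k(-d)$ is convex. □

**Corollary 3.4.** *If $\operatorname{codim}\sigma\le2$, then $W_\sigma$ is convex. If $\operatorname{codim}\sigma=3$, every connected component of $W_\sigma$ is contractible.*

*Proof.* Put $\varphi=f_\sigma+\omega_\sigma$. Then $\varphi(d+\lambda)=\varphi(d)+f_\sigma(\lambda)$ for $\lambda\in\Lambda_\sigma$. In codimension at most one, $\varphi$ is convex by Theorem 3.2(ii). In codimension two, apply Lemma 3.3 with $\Pi=\Lambda_\sigma^\perp$.

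Let the codimension be three and $W_\sigma\ne\emptyset$. Suppose first that $f_\sigma(\lambda)=-1$ for some $\lambda\in\Lambda_\sigma$. Choose $C>0$ with $\varphi\le C\|\cdot\|$. Move $d$ along a segment to $d+(C\|d\|+1)\lambda$, and then shrink $d$ to zero in this expression. This contracts $W_\sigma$ to $\lambda$.

Otherwise $W_\sigma$ is invariant under $\Lambda_\sigma$. By (4), applied to a full-dimensional cell, it lies in a half-space $\xi^Td<0$. It is therefore homeomorphic to $\Lambda_\sigma\times(0,\infty)\times D$, where $D$ is its intersection with the plane $P=\{d\in\Lambda_\sigma^\perp\mid\xi^Td=-1\}$.

Let $d\in P\setminus D$. By (5), there is $\Pi\ni d$ with $\omega_\Pi(d)=\omega_\sigma(d)$. The convex function $f_\sigma+\omega_\Pi\le\varphi$ is nonnegative at $d$. It is thus nonnegative on a half-line of $\Pi\cap P$ starting at $d$. Consequently, $P\setminus D$ has no bounded component. The components of the planar open set $D$ are then simply connected, hence contractible. □

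## 4. Avoiding critical points

### 4.1. From selections to decompositions

Let $U$ be a nonempty open union of cells. For each cell choose $b_\sigma\in\sigma$ and put
$$\mu_\sigma(x)=\min\{1,\operatorname{dist}_\infty(x,\mathbb R^n\setminus\operatorname{St}\sigma)\}.$$
The PA function $\mu=\sum_{\sigma\subseteq U}\mu_\sigma$ is positive exactly on $U$. Define
$$\pi(x)=\frac1{\mu(x)}\sum_{\sigma\subseteq U}\mu_\sigma(x)b_\sigma,\qquad K=\bigcup_{\tau\subseteq U}\operatorname{conv}\{b_\sigma\mid\sigma\subseteq U\cap\operatorname{cl}\tau\}.$$
If $x\in\tau\subseteq U$, then $\pi(x)\in K\cap\operatorname{cl}\tau$. A convex combination of points of $\operatorname{cl}\tau$ that gives positive weight to $b_\sigma$ lies in $\operatorname{St}\sigma$. Thus $K$ is a compact subset of $U$.

**Theorem 4.1.** *The following are equivalent:*

(a) *some decomposition has no critical point in $U$;*

(b) *there is a selection on $U$;*

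(c) *there is a selection on $K$.*

*Proof.* In view of Lemma 2.1, it remains to deduce (a) from (c). Let $v$ be a selection on $K$, and put $E=\mathbb R^n\setminus U$.

*Step 1: local decompositions.* For $a\in K$, choose $k$ feasible in (1) with $f'(a;d)+k(d)+k(-d)<0$ at $d=v(a)$. Choose $\varepsilon_a>0$ so that every $y\in K$ with $\|y-a\|_\infty<2\varepsilon_a$ lies in the star of the cell of $a$ and satisfies the same inequality with $d=v(y)$.

Cover $K$ by finitely many open cubes with centers $a_i$ and radii $\varepsilon_i=\varepsilon_{a_i}$. Let $h_i=k_i(\cdot-a_i)$, $\varepsilon=\min_i\varepsilon_i$, and
$$\psi_i(x)=\Big[\Big\|\sum_{\sigma\subseteq U}\mu_\sigma(x)(b_\sigma-a_i)\Big\|_\infty-\varepsilon_i\mu(x)\Big]_+.$$
These functions are PA and vanish on $E$, and $\min_i\psi_i=0$.

If $\psi_i(x)<\varepsilon\mu(x)$, then $\|\pi(x)-a_i\|_\infty<2\varepsilon_i$. Thus $\pi(x)$, and hence $x$, lies in the star of the cell of $a_i$. By (3),
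$$\psi_i(x)<\varepsilon\mu(x)\ \Longrightarrow\ f+h_i\text{ is convex near }x\text{ and }\Phi_{h_i}(x;v(\pi(x)))<0.\tag{6}$$
Let $L$ be a common Lipschitz constant of the functions $h_i+\psi_i$.

*Step 2: a smoothing scale.* Let $\mathcal C$ be the class of Lipschitz convex functions on $\mathbb R^n$ that are differentiable on $U$. Put $D_0=1$, and let $D_1,D_2,\dots$ be the distances to the closures of the cells in $E$. All these functions belong to $\mathcal C$. Set
$$\nu=c\min\Big\{\sum_jw_j^2D_j\ \Big|\ w\ge0,\ \sum_jw_j=1\Big\}.$$
Then $\nu=0$ on $E$ and $\nu=c/\sum_jD_j^{-1}>0$ on $U$. The function $c\sum_jD_j-\nu$ is a maximum of convex functions, so $\nu\in\mathcal C-\mathcal C$.

Hoffman's error bound [8], applied to each affine piece of $\mu$, gives $\min\{1,\operatorname{dist}(\cdot,E)\}\le C_0\mu$ for some $C_0$. We may therefore choose $c>0$ so that
$$(2L+2)\nu<\varepsilon\mu\quad\text{on }U.\tag{7}$$

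We use the standard composition rule for DC functions (cf. [7]). If $F$ is convex and $M$-Lipschitz in each variable, and $p_j,q_j$ are convex, then
$$F(p-q)+M\sum_j(p_j+q_j)\ \text{ is convex}.\tag{8}$$
If $F$ is nondecreasing in its $j$th variable, $p_j$ may be omitted from the sum. Both claims follow by writing $F$ as a supremum of affine functions.

Let $\rho$ denote a smooth probability density supported in the unit ball of the relevant space. Define
$$g_i(x)=h_i(x)-\int(h_i+\psi_i)(x+\nu(x)z)\rho(z)\,dz.$$
For Lipschitz convex $\phi$, the map $(x,t)\mapsto\int\phi(x+tz)\rho(z)\,dz$ is Lipschitz and convex, and it is smooth for $t>0$. Hence (8) gives $g_i-h_i\in\mathcal C-\mathcal C$. Also, $|g_i+\psi_i|\le L\nu$.

*Step 3: gluing.* Put
$$H(x)=\int\max_i\{g_i(x)+\nu(x)z_i\}\rho(z)\,dz.$$
This function is Lipschitz and vanishes on $E$. Write $\nu$ and all $g_i-h_i$ as differences of members of $\mathcal C$, and let $\kappa$ be the sum of all these members. The smoothed maximum is convex, $1$-Lipschitz in each variable, and nondecreasing in each $g_i$. By (8), $H+\kappa$ is convex.

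Near $x\in U$, only indices with $g_i(x)\ge\max_jg_j(x)-2\nu(x)$ affect $H$. They satisfy $\psi_i(x)\le(2L+2)\nu(x)$, so (6) applies to them by (7). Moving $f$ inside the maximum and using (8) again shows that $f+H+\kappa$ is convex near $x$.

Let $h=H+\kappa+C\sum_jD_j$. On the $j$th cell of $E$, the Lipschitz function $f+H$ agrees with an affine function. For large $C$, this affine function is a minorant of $f+H+CD_j$. Thus the continuous function $f+h$ has a local supporting affine function at every point of $\mathbb R^n$, and so it is convex. Hence $(f+h,h)$ is a decomposition.

For $x\in U$, the chain rule gives
$$h'(x;d)=\sum_i\alpha_ih_i'(x;d)+\text{a linear function of }d.$$
Here $\alpha_i\ge0$, $\sum_i\alpha_i=1$, and $\alpha_i>0$ only for indices covered by (6). Therefore $\Phi_h(x;d)=\sum_i\alpha_i\Phi_{h_i}(x;d)$, which is negative at $d=v(\pi(x))$. □

A constant selection on a star now shows that *$x$ is avoidable if and only if $W(x)\ne\emptyset$.*

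### 4.2. Upper bounds

**Theorem 4.2.** *Every PA function on $\mathbb R^n$ has $\max\{1,n-2\}$ decompositions such that each avoidable point is noncritical for at least one of them.*

*Proof.* The avoidable points form an open union $U$ of cells. Choose $d_\sigma\in W_\sigma$ for each $\sigma\subseteq U$.

Let $U^*$ be the open set formed by the cells of $U$ of codimension at most three. On it put $v=\sum_{\sigma\subseteq U^*}\mu_\sigma d_\sigma$. On a cell $\tau$, all nonzero terms belong to $W_\tau$ by (4). If $\operatorname{codim}\tau=3$, there is exactly one such term. Otherwise $W_\tau$ is a convex cone by Corollary 3.4. Thus $v$ is a selection on $U^*$.

For $0\le j\le n-4$ and a $j$-dimensional cell $\sigma\subseteq U$, let $N_\sigma$ be the set where $\mu_\sigma$ is positive and exceeds $\mu_\tau$ for every other $j$-dimensional cell $\tau$. For fixed $j$ these open sets are disjoint, and $\sigma\subseteq N_\sigma\subseteq\operatorname{St}\sigma$. Their union $U_j$ carries the selection equal to $d_\sigma$ on $N_\sigma$. It is a union of cells of a larger arrangement.

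The sets $U^*,U_0,\dots,U_{n-4}$ cover $U$. Apply Theorem 4.1 to each of them. □

For fixed $n$, consider the following two questions. The input $f$ is a difference of two maxima of explicitly listed rational affine functions.

- **(P1)** Is there a decomposition whose critical points are all Clarke stationary?
- **(P2)** Is there a decomposition with no avoidable critical point?

**Theorem 4.3.** *Problems* (P1) *and* (P2) *are solvable in polynomial time for $n\le3$ and belong to NP for $n\le5$.*

*Proof.* In a fixed number of variables, the following operations on semialgebraic sets take polynomial time: listing realizable sign conditions, eliminating quantifiers, and describing connected components [2]. In particular, we can compute the cells of the arrangement on which the listed affine functions tie.

We describe each $\omega_\sigma$ by a list of polynomials in $d$ and, for each realizable sign condition, a linear form equal to $\omega_\sigma$ there. Theorem 3.2(ii) handles codimension at most one.

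For a further cell, let $a_i$ be the normals of the hyperplanes through it. Combine the polynomials obtained in smaller codimensions with
$$a_i^Td,\qquad a_i^Tz,\qquad(a_i^Tz)(a_j^Td)-(a_j^Tz)(a_i^Td).$$
Their signs determine whether $d\in\Lambda_\sigma$, whether $z\in\Lambda_\sigma+\mathbb Rd$, and which cells the line crosses. They therefore determine $J_\sigma(z,d)$ as a linear form in $d$. Eliminate $z$ from each sign condition and adjoin the pairwise differences of these forms. By (5), this describes $\omega_\sigma$. There are at most $n$ levels, so all sets $W_\sigma$ are computed in polynomial time.

Let $U$ be the set of points that are not Clarke stationary for (P1), and the set of avoidable points for (P2). In both cases it is an open union of cells computable in polynomial time. We must decide whether it carries a selection. For $n\le3$, Theorem 4.2 shows that this holds exactly when $W_\sigma\ne\emptyset$ for all $\sigma\subseteq U$.

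For $n\le5$, we claim that it holds exactly when there are components $W_\sigma^0$ of $W_\sigma$, for $\sigma\subseteq U$, such that
$$W_\sigma^0\subseteq W_\tau^0\quad\text{whenever }\sigma\subseteq\operatorname{cl}\tau.\tag{9}$$
A selection maps each cell into one component, and continuity together with (4) gives (9).

Conversely, triangulate $K$ so that the relative interior of each simplex lies in a cell. We define $v$ by induction on the dimension of the simplices, keeping $v(x)\in W_\tau^0$ for $x\in\tau$. Values at vertices are arbitrary within these sets. If the relative interior of a simplex lies in $\tau$, then (9) shows that its boundary is mapped into $W_\tau^0$. For an edge, the map extends because $W_\tau^0$ is path connected. For a larger simplex, $\operatorname{codim}\tau\le n-2\le3$, so it extends by Corollary 3.4. Theorem 4.1 now proves the claim.

The chosen components form a certificate that can be checked in polynomial time. □

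## 5. Functions with prescribed directions

Let $m=n-2\ge2$ and $Q=[0,1]^m$, and write $x=(u,t,s)\in\mathbb R^m\times\mathbb R\times\mathbb R$.

A *requirement* is a pair $(B,Y)$ of the following kind. The set $B\subseteq Q$ is a closed rational box, and the set $I$ of coordinates that are constant on $B$ contains $1$ or $2$. The set $Y\subseteq[-1,1]^I$ is a nonempty finite union of rational polytopes.

Fix a finite nonempty list of requirements. A vector $y\in[-1,1]^m$ is *admissible at $u$* if $y_I\in Y$ for every requirement with $u\in B$. A vector $y\in\mathbb R^m$ is *$r$-admissible at $u$* if $\operatorname{dist}_\infty(y_I,Y)\le r$ for all these requirements.

**Theorem 5.1.** *From the requirements and a rational $r\in(0,1]$ one can compute a coercive rational PA function $f$ with the following properties. The computation takes polynomial time for fixed $m$ and $r$.*

(i) *The global minimizer $x^*$ is the only Clarke stationary point, and $x^*\notin Q\times\{(0,0)\}$.*

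(ii) *If $u\in Q$ and $d\in W(u,0,0)$, then $d_t>0$ and $d_u/d_t$ is $r$-admissible at $u$.*

(iii) *If every $u\in Q$ has an admissible vector, then every $x\ne x^*$ is avoidable.*

(iv) *If admissible vectors can be chosen continuously on $Q$, then some decomposition has $x^*$ as its only critical point.*

The function has slope $-5$ in $t$ and carries thin tents, each of which adds $2$ to the width along a line crossing it. Admissible directions meet at most two tents, whereas a forbidden direction meets three.

*Proof.* Put $\eta=r/5$. For each requirement $(B,Y)$, list all pairs $(B,b)$ with
$$b\in\tfrac{\eta}{100}\mathbb Z^I\cap[-4,4]^I,\qquad\operatorname{dist}_\infty(b,Y)>4\eta.$$
Each requirement contributes at least one pair. Number the pairs $(B_j,b_j)$, $j=1,\dots,M$. Let $I_j$ be the corresponding index set, choose $i_j\in I_j\cap\{1,2\}$, and extend $b_j$ by zeros to $\mathbb R^m$.

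With $e_i$ the coordinate vectors, define for $l=0,1,2$
$$g_{jl}=(20Mj\,e_{i_j}+l\,b_j,\ 3j+l)\in\mathbb R^{m+1},$$
$$q_{jl}(x)=\eta\min\{s,1-s\}-\operatorname{dist}_\infty\big((u,t)-s\,g_{jl},\,B_j\times\{0\}\big).$$
Let $G=\max\|g_{jl}\|_\infty$, $C=1000G/\eta$, and $T=2G+2$. Set
$$p(x)=\max\{5|t-T|,\|u\|_\infty\}+C|s|,\qquad f=p+\sum_{j,l}[q_{jl}]_+.$$
Each $q_{jl}$ is concave, and $[q]_+=[-q]_+-(-q)$. In fixed dimension, a sum of polyhedral convex functions can be expanded into one maximum in polynomial time. This gives the required input format.

The sets $S_{jl}=\{q_{jl}\ge0\}$ are compact. On $S_{jl}$ we have $0\le s\le1$ and $|t-(3j+l)s|\le\eta s$. Thus these sets are disjoint where $s>0$, and $S_{jl}\cap\{s=0\}=B_j\times\{(0,0)\}$. Their union $S$ and the set $Q\times\{(0,0)\}$ lie in
$$\Omega=\{x\mid5(T-t)>\|u\|_\infty\},$$
where $p=5(T-t)+C|s|$. Outside $S$, the function $f$ agrees locally with $p$.

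*Proof of* (i). At most one tent is positive at any point, and each is $1$-Lipschitz in $t$. Hence every Clarke subgradient on $\Omega$ has $t$-coordinate at most $-4$. Moreover $f\ge p$, and $p$ is coercive with the unique minimizer $x^*=(0,T,0)\notin\Omega$.

*Proof of* (ii). At $x=(u,0,0)$ the tents vanish, so $f'(x;d)\ge-5d_t+C|d_s|$. Thus $d_t>0$. Normalizing $d=(y,1,\gamma)$, we obtain
$$|\gamma|G<\eta/200,\qquad\omega(x;d)<5.\tag{10}$$
Let $(B,Y)$ be a requirement with $u\in B$. By (4), we may move $u$ slightly and assume that it lies in the relative interior of $B$.

For a pair $j$ coming from this requirement, consider the line $z(\theta)=(g_{j0},1)+\theta d$. Retaining only the coordinates in $I$ and $t$ inside the norm, we have
$$\psi_l(\theta):=q_{jl}'(x;z(\theta))=\eta(1+\theta\gamma)-\|\theta(y_I,1)-l(b_j,1)-\theta\gamma g_{jl}\|_\infty.$$
The sets on which the directional derivatives of different tents are positive are disjoint and lie in $\{s>0\}$. On the interval where $\psi_l>0$, the function $f'(x;z(\theta))$ therefore equals the concave function $\psi_l$ plus an affine function.

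If $\|y_I\|_\infty\ge3$, the slope of $\psi_0$ drops at zero by at least $2(3-|\gamma|G)>5$. This contradicts (2) and (10). Hence $\|y_I\|_\infty<3$.

Suppose that $\|y_I-b_j\|_\infty\le\eta/200$. For $|\theta|\le3$, the terms involving $\gamma$ change $\psi_l$ by at most $0.03\eta$. Therefore
$$\psi_l(l)\ge0.96\eta,\qquad\psi_l(l\pm1.1\eta)<0.$$
On each of the three intervals, the slope thus drops by at least $2(0.96)/1.1>5/3$. This again contradicts (2) and (10).

A grid point nearest to $y_I$ was therefore not listed. It lies within $4\eta$ of $Y$, so $\operatorname{dist}_\infty(y_I,Y)\le5\eta=r$.

*Proof of* (iii) *and* (iv). Let $d=(y,1,0)$ with $\|y\|_\infty\le1$. We first show that $d\in W(x)$ for $x=(u,t,s)\in\Omega$, provided that $y$ is admissible at $u$ when $t=s=0$.

If $x\notin S$, then $\omega(x;d)=0$ and $f'(x;d)=-5$.

If $x\in S_{jl}$ and $s>0$, then $f-q_{jl}$ is convex near $x$. Thus $\omega(x;d)$ is at most the slope drop of $q_{jl}$ at $x$. These drops sum to at most $2$ along any line with direction $d$. Since $f'(x;d)\le-4$, we get $d\in W(x)$.

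It remains to treat $x=(u,0,0)$. Here $f'(x;d)=-5$, so it suffices to show that $\omega(x;d)\le4$.

Consider a line with direction $d$ at a level $s>0$. Suppose that it meets two distinct sets $S_{jl}$ and $S_{j'l'}$ with $u\in B_j\cap B_{j'}$ and $i_j=i_{j'}=i$. Denote by $\Delta$ the difference between the two meeting points.

- If $j\ne j'$, then $|\Delta u_i|\ge(20M-17)s\ge3Ms$. But $|\Delta u_i|\le|\Delta t|<3Ms$.
- If $j=j'$, then $(\Delta u_{I_j},\Delta t)/s$ is within $2\eta$ of $(l'-l)(b_j,1)$. Since $\Delta u=y\,\Delta t$, we get $\|y_{I_j}-b_j\|_\infty\le4\eta$, contrary to admissibility.

As $i_j\in\{1,2\}$, the line meets at most two sets $S_{jl}$ with $u\in B_j$.

Include $s=0$ and $t=0$ in the arrangement, and use induction on the codimension of the cell of $x$. By (5),
$$\omega(x;d)=\sum_i\omega(x+\varepsilon z_i;d)$$
for small $\varepsilon>0$. The finitely many points $x+\varepsilon z_i$ lie on one line with direction $d$, in cells of smaller codimension. They can belong to $S_{jl}$ only if $u\in B_j$.

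If $s<0$ on this line, the sum is zero. If $s>0$, at most two tents contribute, so the sum is at most $4$. If $s=0$, only a point $(u',0,0)$ can contribute. The boxes are closed, so $y$ is admissible at $u'$, and the induction hypothesis applies. Thus $\omega(x;d)\le4$.

For $x\notin S\cup\{x^*\}$, the set $W(x)=\{d\mid p'(x;d)<0\}$ is convex and contains $x^*-x$. This proves (iii).

For (iv), extend the continuous admissible map to $y:\mathbb R^m\to[-1,1]^m$. Choose a continuous $\chi:\mathbb R^n\to[0,1]$ equal to one on $S$ and zero outside $\Omega$. Then
$$v(x)=\chi(x)(y(u),1,0)+(1-\chi(x))(x^*-x)$$
is a selection on $\mathbb R^n\setminus\{x^*\}$, and Theorem 4.1 applies. □

## 6. Lower bounds

### 6.1. The number of decompositions

**Theorem 6.1.** *For every $n\ge4$ there is a coercive rational PA function on $\mathbb R^n$, with a single Clarke stationary point $x^*$, such that*

(i) *some $n-2$ decompositions have $x^*$ as their only common critical point;*

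(ii) *any $n-3$ decompositions have a common critical point different from $x^*$.*

*Proof.* Let $F=\{u\in Q\mid u_1=0\}$. Assign distinct rationals $c_a\in[-1,1]$ to the sign vectors $a=(a_2,\dots,a_m)\in\{-1,1\}^{m-1}$. Choose $r$ smaller than half their least separation.

On $F$, require $y_1$ to be one of the numbers $c_a$. For $i=2,\dots,m$, require in addition that $a_i=-1$ on $F\cap\{u_i\le1/3\}$ and that $a_i=1$ on $F\cap\{u_i\ge2/3\}$. Every point has an admissible vector, so Theorems 5.1 and 4.2 give (i).

Take $m-1=n-3$ decompositions, indexed by $i=2,\dots,m$. Let $O_i$ be the relatively open set of $u\in F$ for which $(u,0,0)$ is noncritical for the $i$th one. Lemma 2.1 and Theorem 5.1(ii) give a continuous $r$-admissible map on $O_i$. Rounding its first coordinate to the nearest $c_a$ yields a locally constant sign vector $a^{(i)}(u)$.

Define
$$\phi_i(u)=a_i^{(i)}(u)\min\{1,\operatorname{dist}(u,F\setminus O_i)\}$$
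on $O_i$, and $\phi_i=0$ elsewhere on $F$. This function is continuous, nonpositive on the face $u_i=0$, and nonnegative on the face $u_i=1$. By the Poincaré–Miranda theorem [13], the functions $\phi_i$ have a common zero. This zero belongs to no $O_i$. □

The unit ball around this common critical point lies in $\Omega$. Hence all Goldstein $\varepsilon$-subgradients there have norm at least $4$ when $\varepsilon\le1$. By [9, Theorem 4.11], the escape procedure with such an $\varepsilon$ and any polyhedral decomposition leaves the point.

### 6.2. Deciding whether one decomposition suffices

In both reductions below, every point has an admissible vector. By Theorem 5.1, (P1) and (P2) then coincide. A continuous admissible map on $Q$ implies a positive answer. Conversely, by Lemma 2.1, a positive answer gives a continuous $r$-admissible map on $Q$.

Coordinates of $y$ not mentioned in a requirement range over $[-1,1]$. We treat the smallest dimension in each case. For larger $n$, set the additional coordinates of $u$ to zero in every box.

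**Theorem 6.2.** *Problems* (P1) *and* (P2) *are NP-complete for $n=4$ and $n=5$.*

*Proof.* Membership in NP is Theorem 4.3. We reduce from graph $3$-colorability [6]. Let the vertices be $1,\dots,N$, and put $m=2$, $r=1/4$, $c_i=i/N$, and $P=\{-1,0,1\}$. Impose the following requirements:

- $y_1\in P$ on $\{c_i\}\times[0,1]$, and $y_2\in P$ on $[0,1]\times\{c_i\}$;
- $y_1=y_2\in P$ at $(c_i,c_i)$;
- $y_1$ and $y_2$ are distinct members of $P$ at $(c_i,c_j)$ for every edge $ij$.

Interpolate a proper coloring by a continuous $\beta:[0,1]\to[-1,1]$. Then $y(u)=(\beta(u_1),\beta(u_2))$ is admissible.

Conversely, take a continuous $r$-admissible map. The member of $P$ nearest to the constrained coordinate is constant on each segment. The point requirements make these constants a proper coloring. □

**Theorem 6.3.** *For every fixed $n\ge6$, problems* (P1) *and* (P2) *are undecidable. This holds even for coercive functions with a single Clarke stationary point and with all other points avoidable.*

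*Proof.* By the Novikov–Boone theorem, there is a finite presentation $\langle a_1,\dots,a_k\mid R_1,\dots,R_q\rangle$ for which triviality of a word is undecidable [11]. Let $\mathbb F$ be the free group on the $a_i$. Mihailova's subgroup [11, 12] is
$$\mathbb H=\{(w,w')\in\mathbb F\times\mathbb F\mid w=w'\text{ in the presented group}\}.$$
It is generated by the pairs $(a_i,a_i)$ and $(R_j,1)$. It is undecidable whether $(w,1)\in\mathbb H$.

*Fixed data.* Obtain $Y$ from $[-1,1]^2$ by removing $k$ open rational squares with disjoint closures in $(-1,1)\times(0,1)$. Identify $\pi_1(Y,0)$ with $\mathbb F$. Write $y_{12}=(y_1,y_2)$ and $y_{13}=(y_1,y_3)$, and let
$$Z=\{y\in\mathbb R^3\mid y_{12},y_{13}\in\operatorname{int}Y\}.$$
A based loop $(\alpha_1,\alpha_2)$ in $\operatorname{int}Y$ gives the loops $(\alpha_1,\alpha_2,0)$ and $(\alpha_1,0,\alpha_2)$ in $Z$. Hence the two projections induce a surjection $\pi_1(Z,0)\to\mathbb F\times\mathbb F$.

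Represent the generators of $\mathbb H$ by rational polygonal loops in $Z$. Since $Z$ is open in $\mathbb R^3$, we may take them simple and disjoint except at $0$. Their union $\Gamma$ is a bouquet of circles, and the image of $\pi_1(\Gamma,0)$ is exactly $\mathbb H$.

Use the maximum norm for neighborhoods. Fix $r_0\in(0,1]$ such that the closed $r_0$-neighborhood $Y'$ of $Y$ retracts onto $Y$. For small rational $r\le r_0$, there is a continuous map $R$ from the closed $r$-neighborhood of $\Gamma$ to $\Gamma$ that moves points by at most $r_0$ and sends $[-r,r]^3$ to $0$. It is obtained by following a neighborhood retraction with a collapse of short arcs at $0$. None of these data depends on $w$.

*Requirements.* Given $w$, concatenate fixed rational polygonal loops to obtain a loop $\alpha:[0,1]\to Y$ representing it. Let $m=4$, and consider the squares
$$A=Q\cap\{u_1=u_2=0\},\qquad A'=Q\cap\{u_1=u_3=0\}.$$
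Their common edge is parametrized by $u_4$. Impose the following requirements:

- $y_{12}\in Y$ on $A$, $y_{13}\in Y$ on $A'$, and $(y_1,y_2,y_3)\in\Gamma$ on $A\cap A'$;
- $y_{12}=0$ on the sides $u_4=0$ and $u_4=1$ of $A$;
- $y_{13}=0$ on the three sides of $A'$ other than the common edge;
- $y_{12}\in\alpha(J)$ on $A\cap\{u_3=1,\ u_4\in J\}$, for each interval $J$ of a rational subdivision on which $\alpha$ is affine.

The vector $(\alpha(u_4),0,0)$ is admissible on the side $u_3=1$ of $A$, and $0$ is admissible elsewhere.

*Correctness.* Suppose that $(w,1)\in\mathbb H$. Choose a based loop $\gamma$ in $\Gamma$ with this image, and place it on the common edge. Define $y_{12}$ on $A$ by a based homotopy in $Y$ from $\gamma_{12}$ to $\alpha$. Define $y_{13}$ on $A'$ by a based contraction of $\gamma_{13}$ in $Y$. The two definitions of $y_1$ agree on $A\cap A'$. Extend each coordinate to $Q$ with values in $[-1,1]$ by Tietze's theorem, and put $y_4=0$. This map is continuous and admissible.

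Conversely, let $y$ be continuous and $r$-admissible. On the common edge, $\gamma=R(y_1,y_2,y_3)$ is a based loop in $\Gamma$. Define $\beta:\partial A\to Y$ to be $\gamma_{12}$ on that edge, $\alpha$ on the opposite side, and $0$ on the other sides.

The straight-line homotopy from $\beta$ to $y_{12}|_{\partial A}$ stays in $Y'$. Indeed, on the opposite side both values lie in the convex $r$-neighborhood of a segment $\alpha(J)$, and elsewhere they differ by at most $r_0$. Since $y_{12}$ maps all of $A$ into $Y'$, the loop $\beta$ is null-homotopic in $Y'$, and hence in $Y$. Thus $\gamma_{12}$ represents $w$. The same argument on $A'$ shows that $\gamma_{13}$ represents $1$. Therefore $(w,1)\in\mathbb H$. □

## 7. Conclusions

We have determined how far the choice of decomposition can replace the escape procedure of [9] for piecewise affine objectives. In the worst case, exactly $\max\{1,n-2\}$ decompositions are needed to remove all avoidable critical points. For rational data, deciding whether one is enough takes polynomial time up to dimension three, is NP-complete in dimensions four and five, and is undecidable from dimension six on.

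The hard functions are coercive and come with polyhedral decompositions, so they satisfy both assumptions of [9]. Our upper bounds use the piecewise affine structure, and we do not claim them for general DC functions.
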